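# How long an effective horizon does discounted optimal control need for stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine worst-case values of the effective horizon $h=\gamma/(1-\gamma)$ above which optimal control with discount factor $\gamma$ is stabilizing. We assume that the stage cost dominates a state measure $\sigma$ and can be kept below $M\eta^k\sigma(x)$ from every state $x$. The known sufficient condition is then $h>(M-1)/(1-\eta)$. For linear systems with a positive definite quadratic cost and convex constraints that leave every state feasible, we prove that the exact threshold is $(\sqrt M-1)/(2(1-\sqrt\eta))$, independently of the dimension. We also find the exact threshold for costs that are powers of convex functions. For nonlinear systems with quadratic cost and free inputs, we determine the threshold within absolute constants, for $M\ge4$, as a function of the sector bound $L$ on the nonlinearity. Once $L\ge(1-\sqrt\eta)/(2\sqrt M)$, the known condition cannot be improved at all.

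## I. INTRODUCTION

Discounted costs are standard in dynamic programming and reinforcement learning, where a smaller discount factor $\gamma$ makes the problem easier to solve. Stability pulls the other way. Postoyan, Buşoniu, Nešić and Daafouz [1] proved, under controllability and detectability assumptions, that optimal inputs give semiglobal practical stability as $\gamma\to1$. They proposed reading $h=\gamma/(1-\gamma)$ as an effective horizon, and gave a scalar linear quadratic problem in which stability needs $h>1/2$.

How large must $h$ be, given only the controllability constants? Suppose that the stage cost is at least $\sigma$ and that the undiscounted value function is at most $C\sigma$. The Lyapunov inequality of [1] then gives stability for $h>2C-1$. This was sharpened in [2]–[5]. The best bounds of this kind that we know of ask that $(1-\gamma)$ times the discounted value function be smaller than $\sigma$. This gives $h>C-1$, which is also the condition obtained for quadratic costs in the recent work [6].

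Finer tests exist for an individual problem [7], [8], but they involve the solution of the discounted problem. In economics, convex problems have been studied through curvature or steepness conditions on the Hamiltonian or the value function [9]–[12], rather than through controllability constants.

We show that convexity allows a much shorter horizon, and we find exactly how much shorter. The table lists the worst-case thresholds. Throughout, the stage cost satisfies $\ell\ge\sigma$, and the controllability bounds hold from every state.

| Problems | Undiscounted value $\le C\sigma$ | Stage cost can be kept $\le M\eta^k\sigma$ |
|---|---|---|
| Arbitrary | $C-1$ | $\dfrac{M-1}{1-\eta}$ |
| Linear dynamics, convex constraints, $\sqrt\ell$ convex | $\dfrac{C-1}{2}$ | $\dfrac{\sqrt M-1}{1-\sqrt\eta}$ |
| Linear dynamics, convex constraints, $\ell$ positive definite quadratic | $\dfrac{C-1}{4}$ | $\dfrac{\sqrt M-1}{2(1-\sqrt\eta)}$ |

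The first row is the known condition, included for comparison. To our knowledge the other two are new, the last one even without constraints. For $M=10^4$ and $\eta=0.81$, the last column reads about $52\,600$, $990$ and $495$.

We then ask how much nonlinearity the square-root law tolerates. For quadratic costs and free inputs, it persists when the sector bound is any fixed fraction, less than one, of $(1-\sqrt\eta)/(2\sqrt M)$. At this value the threshold is exactly that of the first row.

Two ingredients of Section V come from [9]–[11]: the product of state and costate as a Lyapunov function, and the completion of a square with half the discount rate. We combine them with a dual value function, which lets controllability replace curvature. Asking for tightness over all systems with given controllability constants follows the approach of [13] for predictive control.

Sections II and III fix the notation and the problem. Sections IV and V treat convex and quadratic costs, and Section VI gives the matching examples. Section VII deals with nonlinear dynamics, and Section VIII concludes.

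## II. PRELIMINARIES

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $t_+=\max\{t,0\}$. The smallest singular value of a matrix is $s_{\min}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

We use the following facts from [14, Theorems 23.4, 23.8, 23.9 and 27.4]. Finite convex functions on a Euclidean space have subgradients everywhere. Their subdifferentials obey the sum rule and the chain rule for linear maps. If such a function attains its minimum over a convex set $\mathcal W$ at $\bar y$, then it has a subgradient $g$ at $\bar y$ with $\langle g,y-\bar y\rangle\ge0$ for all $y\in\mathcal W$.

## III. PROBLEM STATEMENT

A *problem* consists of a system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U(x_k)\subseteq\mathbb R^m,$$
a stage cost $\ell$ on $\mathcal W=\{(x,u):u\in\mathcal U(x)\}$, and a state measure $\sigma$. We always suppose that $\mathcal U(x)\ne\emptyset$ for every $x$ and that $\ell(x,u)\ge\sigma(x)\ge0$. The latter is the detectability condition of [1], with its comparison function absorbed into $\sigma$.

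A *trajectory* is a sequence $y_k=(x_k,u_k)\in\mathcal W$, $k\ge0$, that obeys the dynamics. For any weight $\kappa>0$, possibly larger than one, let
$$V_\kappa(x)=\inf\Big\{\sum_{k\ge0}\kappa^k\ell(y_k):\ (y_k)\text{ is a trajectory with }x_0=x\Big\}.$$
Fix $\gamma\in(0,1)$ and $h=\gamma/(1-\gamma)$. A trajectory is *optimal* if it attains $V_\gamma(x_0)<\infty$. Tails of optimal trajectories are optimal. Our stability statements concern every optimal trajectory; see [1] for conditions ensuring existence.

We work under either of two controllability assumptions. The first is the linear case of the value bound in [1, Assumption 2], and the second is the property in [1, Lemma 1].

**Assumption 1.** For a given $C>1$, we have $V_1(x)\le C\sigma(x)$ for all $x$.

**Assumption 2.** For given $M>1$ and $\eta\in(0,1)$, every $x$ is the initial state of a trajectory with $\ell(y_k)\le M\eta^k\sigma(x)$ for all $k\ge0$.

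Assumption 2 implies
$$V_\kappa\le\frac{M}{1-\kappa\eta}\,\sigma\qquad\text{whenever }\kappa\eta<1.\tag{1}$$

We consider four classes of problems, each with arbitrary $n$ and $m$.

- $\mathcal G$ contains all problems.
- $\mathcal C_p$, for $p\ge1$: $f$ is linear, $\mathcal W$ is convex and $\ell^{1/p}$ is convex.
- $\mathcal Q$: $f$ is linear, $\mathcal W$ is convex, $\ell=|x|^2+|u|^2$ and $\sigma=|x|^2$.
- $\mathcal N_L$, for $L\ge0$: $\mathcal U(x)=\mathbb R^m$, $\ell=|x|^2+|u|^2$, $\sigma=|x|^2$, and some matrix $F$ satisfies $|f(y)-Fy|\le L|y|$ for all $y=(x,u)$.

Thus $\mathcal N_0\subset\mathcal Q\subset\mathcal C_2\subset\mathcal G$, and $\mathcal N_0$ is the linear quadratic regulator. Costs $x^TQx+u^TRu$ with $Q,R\succ0$ and $\sigma=x^TQx$ are covered by a change of coordinates.

Given one of the assumptions and its constants, the *critical horizon* $h^\star$ of a class is the supremum of the values of $h$ at which some problem in the class satisfies the assumption and has an optimal trajectory with $\sigma(x_k)\not\to0$.

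A problem is *exponentially stable* if there are $c>0$ and $\vartheta\in(0,1)$ such that $\sigma(x_k)\le c\vartheta^k\sigma(x_0)$ along all optimal trajectories. This holds if there are $c_1,c_2,c_3>0$ such that every optimal trajectory admits a sequence $(Y_k)$ with
$$c_1\sigma(x_k)\le Y_k\le c_2\sigma(x_k),\qquad Y_{k+1}-Y_k\le-c_3\sigma(x_k).\tag{2}$$

Along an optimal trajectory we write $\ell_k=\ell(y_k)$ and $J_k=V_\gamma(x_k)$. Given $\tau\in(0,\gamma)$, we also write $Z_k=\sum_{j\ge0}\tau^j\ell_{k+j}$. Then $\sigma(x_k)\le Z_k\le J_k$ and
$$\gamma(J_{k+1}-J_k)=(1-\gamma)J_k-\ell_k,\qquad \tau(Z_{k+1}-Z_k)=(1-\tau)Z_k-\ell_k.\tag{3}$$
The known argument takes $Y_k=\gamma J_k$. By (1) and (3), it gives exponential stability under Assumption 1 or 2, respectively, when
$$h>C-1\qquad\text{or}\qquad h>\frac{M-1}{1-\eta}.\tag{4}$$

**Example 1.** In the example of [1], $x_{k+1}=2x_k+u_k$ and $\ell=x^2+u^2$, so $C=2+\sqrt5$. Condition (4) gives a threshold of about $0.764$ on $\gamma$. From the same constant $C$, Theorem 2 below gives about $0.447$. Proposition 1 gives the true threshold $1/3$.

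## IV. ANALYSIS OF THE CONVEX PROBLEM

Condition (4) comes from comparing the optimal trajectory with a stabilizing one. In a convex problem we can instead move an infinitesimal distance towards the stabilizing trajectory. The resulting Lyapunov function combines two discount factors.

**Theorem 1.** Consider a problem in $\mathcal C_p$ with $p>1$. Let $\kappa>\gamma$ and
$$\tau=\gamma(\gamma/\kappa)^{1/(p-1)},\qquad \Gamma=\frac{(1-\tau)^{p-1}}{(1-\gamma)^p}.$$
Along any optimal trajectory, $Y_k=p\gamma J_k-(p-1)\tau Z_k$ satisfies
$$\gamma J_k\le Y_k\le p\gamma J_k,\qquad Y_{k+1}-Y_k\le-\ell_k+\frac{V_\kappa(x_k)}{\Gamma}.\tag{5}$$
In particular, the problem is exponentially stable if $V_\kappa\le D\sigma$ for some $D<\Gamma$.

**Proof.** The bounds on $Y_k$ follow from $0\le\tau Z_k\le\gamma J_k$. Since tails are optimal, it suffices to prove the last inequality of (5) for $k=0$, and we may assume $V_\kappa(x_0)<\infty$.

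Let $(y'_k)$ be a trajectory from $x_0$ with $\sum\kappa^k\ell(y'_k)<\infty$. Put $a_k=\ell(y_k)^{1/p}$ and $b_k=\ell(y'_k)^{1/p}$. For $s\in(0,1]$, the sequence $(1-s)y_k+sy'_k$ is a trajectory from $x_0$ with stage cost at most $(a_k+s(b_k-a_k))^p$. By optimality,
$$\sum_k\gamma^k\,\frac{(a_k+s(b_k-a_k))^p-a_k^p}{s}\ge0.$$
The series converges absolutely at $s=1$, and each quotient decreases to $pa_k^{p-1}(b_k-a_k)$ as $s\downarrow0$. Monotone convergence gives
$$J_0\le\sum_k\gamma^ka_k^{p-1}b_k.\tag{6}$$

Let $t=(1-\tau)/(1-\gamma)$. Since $\gamma^p=\tau^{p-1}\kappa$, the weighted arithmetic–geometric mean inequality gives
$$p\gamma^ka_k^{p-1}b_k\le(p-1)\,t\,\tau^ka_k^p+t^{1-p}\kappa^kb_k^p.$$
We insert this in (6), take the infimum over $(y'_k)$ and multiply by $1-\gamma$, obtaining
$$p(1-\gamma)J_0-(p-1)(1-\tau)Z_0\le V_\kappa(x_0)/\Gamma.$$
By (3), the left side equals $Y_1-Y_0+\ell_0$. This proves (5).

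If $V_\kappa\le D\sigma$ with $D<\Gamma$, then (2) holds with $c_1=\gamma$, $c_2=p\gamma D$ and $c_3=1-D/\Gamma$. ∎

For $p=2$ and $\kappa=1$ we have $\Gamma=1+2h$. Inequality (5) needs no linear bound on $V_1$, so it also applies in the semiglobal practical setting of [1].

**Corollary 1.** Consider a problem in $\mathcal C_2$ with $V_1\le\alpha(\sigma)$, where $\alpha\in\mathcal K_\infty$ and $\alpha(s)\ge s$. Let $0<\delta\le\Delta$, and suppose that $\alpha(s)<(1+2h)s$ on $I=[\alpha^{-1}(\gamma\delta/2),\,2\alpha(\Delta)]$. Then there is $c>0$ such that every optimal trajectory with $\sigma(x_0)\le\Delta$ satisfies
$$\sigma(x_k)\le\max\{2\alpha(\Delta)-ck,\ \delta\}\qquad\text{for all }k\ge0.$$

**Proof.** Take $Y_k$ from Theorem 1 with $\kappa=1$, and define $c$ by $\gamma c=\min_{s\in I}\big(s-\alpha(s)/(1+2h)\big)$. Suppose $Y_k\le2\gamma\alpha(\Delta)$, which is true for $k=0$. Then $\sigma(x_k)\le2\alpha(\Delta)$.

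If $\sigma(x_k)\in I$, then $Y_{k+1}\le Y_k-\gamma c$ by (5). Otherwise $Y_{k+1}\le2\gamma J_{k+1}\le2J_k\le\gamma\delta$. Induction and $Y_k\ge\gamma\sigma(x_k)$ give the claim. ∎

## V. QUADRATIC STAGE COST

For quadratic costs, the horizon can be halved again. The gain comes from applying controllability to the costate, regarded as an initial state.

**Theorem 2.** Consider a problem in $\mathcal Q$ with $V_\kappa(x)\le D|x|^2$ for all $x$, where $\kappa>\gamma$. It is exponentially stable if
$$\nu:=(1+\gamma)^2-\frac{4\gamma^2}{\kappa}-D(1-\gamma)^2>0.\tag{7}$$

**Proof.** Write $f(y)=Fy$ and fix an optimal trajectory. The function $V_\gamma$ is convex, and $0\le V_\gamma(x)\le D|x|^2$.

*Step 1: costates.* Choose $q_0$ with $2q_0\in\partial V_\gamma(x_0)$. Suppose that $2q_k\in\partial V_\gamma(x_k)$. For $y=(x,u)\in\mathcal W$,
$$|y|^2+\gamma V_\gamma(Fy)-2\langle q_k,x\rangle\ \ge\ V_\gamma(x)-2\langle q_k,x\rangle\ \ge\ V_\gamma(x_k)-2\langle q_k,x_k\rangle,$$
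with equality at $y=y_k$. By Section II, there is $q_{k+1}$ with $2q_{k+1}\in\partial V_\gamma(x_{k+1})$ such that the linear form
$$\Lambda_k(y):=\langle y_k,y\rangle+\gamma\langle q_{k+1},Fy\rangle-\langle q_k,x\rangle$$
satisfies
$$\Lambda_k(y)\ge\Lambda_k(y_k)\qquad\text{for all }y\in\mathcal W.\tag{8}$$

Put $w_k=\langle q_k,x_k\rangle$. The subgradient inequality, tested at the point $q_k/D$, gives $|q_k|^2\le2Dw_k$. Hence $w_k\ge0$ and $|q_k|\le2D|x_k|$.

Since $V_\kappa(0)=0$, the origin lies in the closure of $\mathcal W$. So (8) gives $\Lambda_k(y_k)\le0$, that is,
$$|y_k|^2\le w_k-\gamma w_{k+1}.\tag{9}$$
Iterating (9) yields $w_k\ge J_k\ge|x_k|^2$.

*Step 2: a dual value function.* Let $\mathcal T$ be the set of sequences $d=(d_j)_{j\ge0}$, with $d_j=(z_j,v_j)\in\mathbb R^{n+m}$, such that
$$z_{j+1}=Fd_j,\qquad \Lambda_k(d_j)\ge0\ \text{ for all }j,k,\qquad \|d\|^2:=\sum_j\kappa^j|d_j|^2<\infty.$$
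This is a cone, and it is invariant under the shift $d\mapsto d^+=(d_{j+1})_{j\ge0}$.

For every $z\in\mathbb R^n$ there is $d\in\mathcal T$ with $z_0=z$ and $\|d\|^2\le D|z|^2$. To see this, take for each integer $i\ge1$ a trajectory $y^{(i)}$ from $iz$ with $\|y^{(i)}\|^2\le Di^2|z|^2+1$. A subsequence of $y^{(i)}/i$ converges termwise. Its limit $d$ obeys the dynamics, and satisfies the norm bound by Fatou's lemma. Moreover $\Lambda_k(d_j)\ge0$, because (8) gives $\Lambda_k(y^{(i)}_j/i)\ge\Lambda_k(y_k)/i\to0$.

Define
$$\pi_k=\sup\{\langle q_k,z_0\rangle:\ d\in\mathcal T,\ \|d\|\le1\}.$$
Then $0\le\pi_k\le|q_k|$. By the previous paragraph, $\langle q_k,z\rangle\le\pi_k\sqrt D\,|z|$ for all $z$. Taking $z=q_k$, and then $z=x_k$ together with $w_k\ge|x_k|^2$, we get
$$|q_k|^2\le D\pi_k^2,\qquad |x_k|^2\le D\pi_k^2.\tag{10}$$

Let $\beta\in[0,1)$ and $e_k=(x_k-\beta q_k,\,u_k)$. For $d\in\mathcal T$, the inequality $\Lambda_k(d_0)\ge0$ gives
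$$(1-\beta)\langle q_k,z_0\rangle\le\langle e_k,d_0\rangle+\gamma\langle q_{k+1},z_1\rangle\le|e_k||d_0|+\gamma\pi_{k+1}\|d^+\|.$$
Since $\|d\|^2=|d_0|^2+\kappa\|d^+\|^2$, the Cauchy–Schwarz inequality yields
$$(1-\beta)^2\pi_k^2\le|e_k|^2+\frac{\gamma^2}{\kappa}\pi_{k+1}^2.\tag{11}$$

*Step 3: two choices of $\beta$.* With $\beta=0$, (11) implies $\pi_k^2\le|y_k|^2+\gamma\pi_{k+1}^2$. Also $\gamma^j\pi_j^2\le4D^2\gamma^j|x_j|^2\to0$, because the optimal cost is finite. Iteration therefore gives
$$\pi_k^2\le J_k\le w_k.\tag{12}$$
With $\beta=(1-\gamma)/2$, (9) and (10) give
$$|e_k|^2=|y_k|^2-(1-\gamma)w_k+\beta^2|q_k|^2\le\gamma(w_k-w_{k+1})+\beta^2D\pi_k^2.$$
Insert this in (11) and set $Y_k=\gamma w_k-(\gamma^2/\kappa)\pi_k^2$. Then
$$Y_{k+1}-Y_k\le-\Big((1-\beta)^2-\frac{\gamma^2}{\kappa}-\beta^2D\Big)\pi_k^2=-\frac\nu4\pi_k^2\le-\frac{\nu}{4D}|x_k|^2.$$
By (12) and Step 1, $\gamma(1-\gamma/\kappa)|x_k|^2\le Y_k\le2\gamma D|x_k|^2$. Thus (2) holds. ∎

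Without constraints, the same completed square gives a test that needs no Riccati solution. The proof starts from a closed-loop eigenvector, as does that of [7, Theorem 1].

**Proposition 1.** Consider a problem in $\mathcal N_0$ with $f(x,u)=Ax+Bu$. Suppose that its distance to unstabilizability,
$$\varrho=\inf_{s\in\mathbb C,\ |s|\ge1}s_{\min}\,[\,sI-A\ \ \ B\,],$$
is positive. Then the problem is exponentially stable for $h>1/(2\varrho)$.

**Proof.** The pair $(A,B)$ is stabilizable. So $V_\gamma(x)=x^TPx$ with $P\succ0$, and the optimal input is $u=Kx$. With $A_c=A+BK$, the Riccati equation gives
$$P=I+\gamma A^TPA_c=I+K^TK+\gamma A_c^TPA_c,\qquad K=-\gamma B^TPA_c.$$
Suppose that $A_cx=\lambda x$ with $x\in\mathbb C^n\setminus\{0\}$ and $|\lambda|\ge1$. Put $q=Px$, $u=Kx$ and $\beta=(1-\gamma|\lambda|^2)/2$. Then $|x|^2+|u|^2=2\beta\,x^*q$. Hence $\beta>0$, and $e=(x-\beta q,u)$ has norm $\beta|q|$.

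The same identities give
$$e=\gamma\lambda\,[\,sI-A\ \ -B\,]^Tq,\qquad s=\frac{1+\gamma|\lambda|^2}{2\gamma\lambda}.$$
Since $|s|\ge\gamma^{-1/2}>1$, we obtain $\varrho\le\beta/(\gamma|\lambda|)\le1/(2h)$, a contradiction. ∎

## VI. EXACT CRITICAL HORIZONS

Two scalar families show that Theorems 1 and 2 give the best possible thresholds. In both, $\mathcal U(x)=\mathbb R$.

**Example 2.** Let $p\ge1$ and
$$f(x,u)=x+u/h,\qquad \ell=(|x|+|u|)^p,\qquad \sigma=|x|^p.$$
This problem is in $\mathcal C_p$. Since $h=\gamma(1+h)$, every trajectory satisfies
$$|x_k|+|u_k|\ge(1+h)\big(|x_k|-\gamma|x_{k+1}|\big).$$
Summation gives $(1-\gamma)\sum\gamma^k(|x_k|+|u_k|)\ge|x_0|$, since the boundary term vanishes whenever the series converges. By Jensen's inequality, the cost is at least $|x_0|^p/(1-\gamma)$. So the constant trajectory $y_k=(1,0)$ is optimal.

**Example 3.** Let $t=1/(2h)$, and take the problem in $\mathcal N_0$ with $f(x,u)=ax+bu$, where
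$$(a-1-t)^2+b^2=t^2,\qquad b>0.\tag{13}$$
Since $1+2t=1/\gamma$, we have $1<a<1/\gamma$ and $b^2=(a-1)(1/\gamma-a)$. The number $P=1/(1-\gamma a)$ satisfies $1+\gamma b^2P=a$. It is therefore the positive solution of the Riccati equation $P=1+\gamma a^2P/(1+\gamma b^2P)$. The optimal closed loop has multiplier $a/(1+\gamma b^2P)=1$, so optimal trajectories are constant.

For any $\xi>1$, the choice $a=1+t-t/\xi$, $b=t\sqrt{\xi^2-1}/\xi$ satisfies (13). The feedback $u=-\sqrt{\xi^2-1}\,x$ then gives
$$\ell(y_k)=\xi^2x_k^2,\qquad x_{k+1}=(1+t-t\xi)\,x_k.\tag{14}$$

**Theorem 3.** The critical horizons are as follows.

(a) Under Assumption 1,
$$h^\star(\mathcal G)=C-1,\qquad h^\star(\mathcal C_2)=\frac{C-1}2,\qquad h^\star(\mathcal Q)=h^\star(\mathcal N_0)=\frac{C-1}4.$$

(b) Under Assumption 2, for every $p\ge1$,
$$h^\star(\mathcal G)=\frac{M-1}{1-\eta},\qquad h^\star(\mathcal C_p)=\frac{M^{1/p}-1}{1-\eta^{1/p}},\qquad h^\star(\mathcal Q)=h^\star(\mathcal N_0)=\frac{\sqrt M-1}{2(1-\sqrt\eta)}.$$

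In each case, for $h>h^\star$, all problems in the class that satisfy the assumption are exponentially stable, with common constants. For $h=h^\star$, one of them is scalar and has a constant optimal trajectory with $\sigma(x_k)=1$.

**Proof.** *Stability.* For $\mathcal G$ and $\mathcal C_1$, use (4).

Under Assumption 1, take $\kappa=1$ and $D=C$. Theorem 1 with $p=2$ requires $C<1+2h$. Condition (7) reads $C<(1+3\gamma)/(1-\gamma)=1+4h$.

Under Assumption 2, put $\mu=M^{1/p}$ and $r=\eta^{1/p}$. For $\mathcal C_p$ with $p>1$, take $\kappa=\gamma r^{1-p}$. Then $\tau=\kappa\eta=\gamma r$, and (1) allows $D=\mu^p/(1-\gamma r)$. The condition $D<\Gamma$ becomes
$$\mu<\frac{1-\gamma r}{1-\gamma}=1+h(1-r).$$
For $\mathcal Q$, let $p=2$, $\theta=2\gamma/(1+\gamma)$ and $\kappa=\theta/r>\gamma$. Now (1) allows $D=\mu^2/(1-\theta r)$. After division by $(1+\gamma)^2$, condition (7) reads $1-\theta r>D(1-\theta)^2$, that is,
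$$\mu<\frac{1-\theta r}{1-\theta}=1+2h(1-r).$$
In all cases, the constants in (2) depend only on $\gamma$, $p$ and the constants of the assumption.

*Failure at $h^\star$ in (a).* In Example 2 with $p=1$, the feedback $u=-hx$ gives $V_1\le(1+h)\sigma$. With $p=2$, the feedback $u=-\gamma x$ gives $x_{k+1}=\gamma x_k$, so
$$V_1\le\frac{(1+\gamma)^2}{1-\gamma^2}\,\sigma=(1+2h)\sigma.$$
In Example 3, note that $\theta=1/(1+t)$ and take $\xi=1+\theta$. The multiplier in (14) equals $\theta$, so
$$V_1\le\frac{(1+\theta)^2}{1-\theta^2}\,\sigma=(1+4h)\sigma.$$
At the stated values of $h$, each of these bounds is $C\sigma$.

*Failure at $h^\star$ in (b).* In Example 2, take $h=(\mu-1)/(1-r)$. The feedback $u=-(\mu-1)x$ gives $x_{k+1}=rx_k$ and $\ell(y_k)=M\eta^k\sigma(x_0)$. The case $p=1$ covers $\mathcal G$.

In Example 3, take $p=2$, $h=(\mu-1)/(2(1-r))$ and $\xi=\mu$. The multiplier in (14) equals $r$, so Assumption 2 holds. ∎

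The choice $a=1+t$, $b=t$ in (13) has $\varrho=1/(2h)$, so Proposition 1 is also sharp for every $\varrho$. The example of [1] is the case $t=1$.

The analysis in [1] assumes compact input sets. To meet this requirement, restrict an example to $\mathcal U(x)=\{u:|u-Kx|\le c\}$, where $u=Kx$ is the feedback used above and $c$ is large enough to admit the constant trajectory. This preserves convexity, controllability and optimality. The thresholds for $\mathcal G$, $\mathcal C_p$ and $\mathcal Q$ are therefore unchanged.

## VII. NONLINEAR DYNAMICS

We now describe the passage from $\sqrt M$ to $M$ as the nonlinearity grows. In this section Assumption 2 is in force, and
$$\mu=\sqrt M,\qquad r=\sqrt\eta,\qquad \omega=\frac{1-r}{\mu}.$$
The next lemma supplies the lower bounds.

**Lemma 1.** Let $g=\sqrt{M-1}$ and $0<h\le(M-1)/(1-\eta)$. Suppose that a linear form $F$ on $\mathbb R^2$ satisfies

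(i) $F(1,0)\le1+L$;

(ii) $F(1,g)=r+L\mu$;

(iii) $F(1,u)+L\sqrt{1+u^2}\ge1-u^2/(2h)$ for all $u\in\mathbb R$.

Then some scalar problem in $\mathcal N_L$, with continuous $f$, satisfies Assumption 2 and has the optimal trajectory $y_k=(1,0)$.

**Proof.** Let $\psi(x,u)=\operatorname{sign}(x)\sqrt{(x^2-u^2/h)_+}$. Define $f(y)$ as the point of $[Fy-L|y|,\,Fy+L|y|]$ nearest to $\psi(y)$. Then $f$ is continuous and $f(sy)=sf(y)$ for all real $s$.

If $u^2<h$, then $\psi(1,u)\le1-u^2/(2h)$. By (iii), $\psi(1,u)$ does not exceed the upper endpoint of the interval, so $f(1,u)\ge\psi(1,u)$. By homogeneity, $f(x,u)^2\ge x^2-u^2/h$ everywhere. Equivalently,
$$x^2+u^2\ge(1+h)\big(x^2-\gamma f(x,u)^2\big).$$
Summation shows that every trajectory costs at least $(1+h)x_0^2$. By (i) and (iii), $f(1,0)=1$. The constant trajectory attains the bound and is therefore optimal.

Finally, $\psi(1,g)\le r$ by the bound on $h$. By (ii), the lower endpoint of the interval at $(1,g)$ is $r$. Hence $f(1,g)=r$, and the feedback $u=gx$ verifies Assumption 2. ∎

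**Theorem 4.** Under Assumption 2, the following holds.

(a) If $L\ge\omega/2$, then $h^\star(\mathcal N_L)=(M-1)/(1-\eta)$.

(b) If $L=(1-\varepsilon)\omega/2$ with $\varepsilon\in(0,1]$, and $M\ge4$, then
$$\frac{\Theta}{18}\le h^\star(\mathcal N_L)\le6\,\Theta,\qquad\text{where}\quad \Theta=\frac{\min\{\sqrt M/\varepsilon^2,\ M\}}{1-\sqrt\eta}.$$

Exponential stability holds above the upper bounds. The lower bounds come from scalar problems with continuous $f$.

**Proof.** *Item (a).* The upper bound is (4). The classes grow with $L$, so for the lower bound we may take $L=\omega/2$. Apply Lemma 1 with $h=(M-1)/(1-\eta)$ and $F(x,u)=x-L(x+gu)/\mu$. Item (i) is clear, and (ii) holds because $1-L\mu=r+L\mu$. The left side of (iii) is at least $1$, because $|1+gu|\le\mu\sqrt{1+u^2}$.

*Lower bound in (b).* If $\varepsilon\ge1/2$, then $\mathcal N_0\subseteq\mathcal N_L$ and Theorem 3 give $h^\star\ge\mu/(4(1-r))\ge\Theta/16$.

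Let $\varepsilon<1/2$, and put $\bar\varepsilon=\max\{\varepsilon,\mu^{-1/2}\}$, so that $\Theta=1/(\omega\bar\varepsilon^2)$. Take $h=\Theta/18$. Since $\mu\ge2$,
$$h\le\frac{\mu^2}{18(1-r)}\le\frac{\mu^2-1}{1-r^2}.$$
Let $F(x,u)=(1+L)x-bu$, where $b=(1-r-L(\mu-1))/g>0$. Items (i) and (ii) of Lemma 1 hold.

The left side of (iii) is at least $1+L-(b-L)_+|u|$. So (iii) holds if $h(b-L)_+^2\le2L$. From $g\ge\mu-1$ and $\mu\ge2$ we get
$$b-L\le\frac{1-r}{\mu-1}-2L=\omega\Big(\varepsilon+\frac1{\mu-1}\Big)\le3\omega\bar\varepsilon.$$
Hence $h(b-L)_+^2\le\omega/2\le2L$, and Lemma 1 applies.

*Upper bound in (b).* We damp an optimal trajectory geometrically and repair the errors that this creates in the dynamics. Write $\varphi(y)=f(y)-Fy$. Lemma 2 in the Appendix provides, for every $z$, a trajectory $(d_j(z))_{j\ge0}$ of the linear system defined by $F$, starting at $z$, with $|d_j(z)|\le\mu(r+L\mu)^j|z|$.

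Let $(y_k)$ be optimal and let $s=1/(1+\omega)$. Define recursively, for $k\ge0$,
$$y'_k=s^ky_k+\sum_{i=1}^kd_{k-i}(\zeta_i),\qquad \zeta_{k+1}=\varphi(y'_k)-s^k\varphi(y_k)+(1-s)s^kx_{k+1}.$$
Using $x_{k+1}=Fy_k+\varphi(y_k)$, we find that the state component of $y'_{k+1}$ is
$$s^{k+1}x_{k+1}+F(y'_k-s^ky_k)+\zeta_{k+1}=f(y'_k).$$
Thus $(y'_k)$ is a trajectory from $x_0$.

Put $a_k=s^k|y_k|$ and $\xi_k=\sum_{i=1}^k(r+L\mu)^{k-i}|\zeta_i|$. Then $\xi_0=0$ and $|y'_k|\le a_k+\mu\xi_k$. Since $(1-s)/s=\omega$, we also have
$$\xi_{k+1}\le(r+2L\mu)\xi_k+2La_k+\omega a_{k+1}.$$
Here $1-r-2L\mu=\varepsilon(1-r)>0$. Delaying a sequence does not increase the norm $\|a\|_\gamma=(\sum\gamma^ka_k^2)^{1/2}$. Unrolling the recursion and applying the triangle inequality therefore gives
$$\mu\|\xi\|_\gamma\le\frac{\mu(2L+\omega)}{\varepsilon(1-r)}\|a\|_\gamma=\frac{2-\varepsilon}{\varepsilon}\|a\|_\gamma.$$
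So the cost of $(y'_k)$ is at most $4\|a\|_\gamma^2/\varepsilon^2$.

Take $\tau=\gamma s^2$, so that $\|a\|_\gamma^2=Z_0$. Applying the same argument to every tail gives $J_k\le4Z_k/\varepsilon^2$. By (3), $Y_k=\gamma J_k-\tau Z_k$ satisfies
$$(\gamma-\tau)J_k\le Y_k\le\gamma J_k,\qquad Y_{k+1}-Y_k\le-\Big(\frac{\varepsilon^2(1-\tau)}4-(1-\gamma)\Big)J_k.$$
In view of (1), condition (2) holds as soon as
$$\frac{1-\tau}{1-\gamma}=1+h(1-s^2)>\frac4{\varepsilon^2}.$$
Since $\omega\le1$, we have $1-s^2\ge3\omega/4$. Thus $h\ge16\mu/(3\varepsilon^2(1-r))$ suffices. By (4), $h\ge\mu^2/(1-r)$ also suffices. Together these give the bound $6\Theta$. ∎

## VIII. CONCLUSIONS

We have determined how far the effective horizon of [1] can be shortened when the stage cost dominates the state measure and is globally exponentially controllable. For linear dynamics with convex constraints and quadratic cost, the exact threshold grows like $\sqrt M$ rather than $M$, and scalar systems are the worst case. A sector-bounded nonlinearity of size $(1-\sqrt\eta)/(2\sqrt M)$ restores the general threshold. We have not determined the exact thresholds under the weaker detectability condition of [2], or the best constants in Theorem 4(b).

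## APPENDIX

**Lemma 2.** Consider a problem in $\mathcal N_L$, with matrix $F$, that satisfies Assumption 2. Let $\mu=\sqrt M$ and $r=\sqrt\eta$. For every $z\in\mathbb R^n$ there is a sequence $d_j=(z_j,v_j)$ with $z_0=z$, $z_{j+1}=Fd_j$ and $|d_j|\le\mu(r+L\mu)^j|z|$.

**Proof.** For each $\zeta$, fix a trajectory $(y_j(\zeta))$ of $f$ from $\zeta$ with $|y_j(\zeta)|\le\mu r^j|\zeta|$. With $\varphi(y)=f(y)-Fy$, set $\zeta_0=z$ and
$$d_j=\sum_{i=0}^jy_{j-i}(\zeta_i),\qquad \zeta_{j+1}=-\sum_{i=0}^j\varphi\big(y_{j-i}(\zeta_i)\big).$$
The state component of $d_{j+1}$ is $\sum_{i\le j}f(y_{j-i}(\zeta_i))+\zeta_{j+1}=Fd_j$.

Let $\xi_j=\sum_{i\le j}r^{j-i}|\zeta_i|$. Then $\xi_0=|z|$, $|d_j|\le\mu\xi_j$ and $\xi_{j+1}=r\xi_j+|\zeta_{j+1}|\le(r+L\mu)\xi_j$. The bound follows by induction. ∎
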